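Claude

*Autonomous unpublished manuscript*

Statistics

# Note on recursive conditional quantiles with ergodic Gaussian errors: a triple logarithm threshold

*Note sur les quantiles conditionnels récursifs avec erreurs gaussiennes ergodiques : un seuil en logarithme triple*

**ABSTRACT**

We consider the recursive kernel estimator of a conditional quantile at a point $x$ of a semi-metric space. The covariates are ergodic, and the errors are driven by a stationary ergodic Gaussian sequence with arbitrary spectrum. We assume that the ratio of the conditional to the marginal small-ball probability $\phi(x,r)$ is bounded and converges as $r\to0$. We also impose continuity of the model and monotonicity conditions on the kernel and the bandwidth $a_n$. For almost every sequence of covariates, the estimator is then strongly consistent under all such errors if and only if $n\phi(x,a_n)/\log\log\log n\to\infty$. For the classical kernel estimator, the condition is $n\phi(x,a_n)/(\log n\,\log\log\log n)\to\infty$.

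**RÉSUMÉ**

Nous considérons l'estimateur récursif d'un quantile conditionnel, pour des covariables fonctionnelles ergodiques et des erreurs gaussiennes ergodiques de spectre arbitraire. Sous des hypothèses de petites boules, de continuité et de monotonie, nous caractérisons les fenêtres pour lesquelles, le plan d'expérience étant fixé, il converge presque sûrement quelle que soit la loi de ces erreurs. L'estimateur classique exige un facteur $\log n$ supplémentaire.

## Version française abrégée

On observe $Y_i=t_{\Phi(\varepsilon_i)}(X_i)$, où $t_u(x)$ est le quantile conditionnel d'ordre $u$ et $(\varepsilon_i)$ une suite gaussienne stationnaire ergodique, centrée et réduite. Une fois la suite $(X_i)$ fixée, l'estimateur récursif $\widehat t_\alpha(x)$ de Benziadi et al. [1] converge-t-il pour toutes ces suites d'erreurs ? Les hypothèses sont énoncées dans la version anglaise.

**Théorème 1.** *Sous (H1)–(H4), pour presque toute réalisation de $(X_i)$, l'estimateur $\widehat t_\alpha(x)$ converge presque sûrement vers $t_\alpha(x)$ pour toute suite d'erreurs si et seulement si $n\phi(x,a_n)/\log\log\log n\to\infty$.*

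## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary ergodic sequence in a semi-metric space $(\mathcal F,d)$. To each $x'\in\mathcal F$ is attached a distribution function $F^{x'}$, with quantiles $t_u(x')=\inf\{y:F^{x'}(y)\ge u\}$. We observe
$$Y_i=t_{\Phi(\varepsilon_i)}(X_i),\qquad i\ge1,$$
where $\Phi$ is the standard normal distribution function. Here $(\varepsilon_i)$ is an *error sequence*, by which we mean a centered stationary ergodic Gaussian sequence of variance one. The model includes $Y_i=m(X_i)+s(X_i)\varepsilon_i$ with $s>0$.

Fix $x\in\mathcal F$ and $\alpha\in\,]0,1[$. The recursive estimator of Benziadi et al. [1] is
$$\widehat t_\alpha(x)=\inf\{y:\widehat F^x(y)\ge\alpha\},\qquad \widehat F^x(y)=\frac{\sum_{i=1}^nK(a_i^{-1}d(x,X_i))\mathbb 1_{\{Y_i\le y\}}}{\sum_{i=1}^nK(a_i^{-1}d(x,X_i))}.$$
The classical estimator $\widetilde t_\alpha(x)$ uses $a_n$ in place of every $a_i$. Either one is set to $+\infty$ if its denominator vanishes.

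In [1] the covariates are called ergodic, but the responses are conditionally independent, which corresponds to white errors. The recursive form is motivated there, following Roussas and Tran [18], by its suitability for time series. This suggests a question. *Given the observed covariates, which bandwidths protect the estimator against every error sequence, and does recursion help?*

Kernel regression with strongly dependent errors has mostly been studied under a prescribed decay of the covariances [6,10]. The closest results that we know of come from ergodic theory, where one asks for sampling schemes that work in all systems at once [13]. For independent covariates and a uniform kernel, $\widehat F^x$ is an average along a random set that contains $n$ with probability $\sigma_n=\mathbb P(d(x,X_n)<a_n)$.

- Bourgain [3] proved the pointwise ergodic theorem in $L^2$ along such sets when $n\sigma_n=(\log\log n)^{1+\eta}$, $\eta>0$.
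- Jones et al. [11] showed that even the mean ergodic theorem fails when $n\sigma_n=1$.
- Mondal et al. [16] obtained strong sweeping out when $n\sigma_n=(\log\log\log n)^{1-\eta}$. Their errors are not Gaussian.
- Dependent selectors were treated in [7,19], for targets of polynomial size and specific systems or rapidly decaying correlations.

The purpose of this Note is to answer the question exactly for Gaussian errors. The sufficient condition that we obtain is exponentially weaker than Bourgain's, it needs no mixing of the covariates, and it is also necessary. The classical estimator needs exactly one more factor $\log n$.

The proofs borrow several ideas. Sufficiency combines Maurey's sampling argument [17] with a splitting into a low-dimensional part and a concentrated part, in the spirit of nonlinear large deviations [8]. Necessity uses Riesz products and random trigonometric sums [12], together with maxima of nearly independent Gaussian variables, as in Bourgain's entropy method [4].

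Section 2 describes the covariates. The results are in Section 3 and are discussed in Section 4. The auxiliary statements are proved in the Appendix.

## 2. The functional ergodic design

A *design* is a realization of $(X_i)$. We write $\mathbb P,\mathbb E$ for the law of the design and $\mathbf P,\mathbf E$ for the law of the errors, which live on a separate space. Let $\mathfrak F_i=\sigma(X_k,\ k\le i)$ and
$$D_i=d(x,X_i),\qquad \phi(r)=\phi(x,r)=\mathbb P(D_1<r),\qquad P_i(r)=\mathbb P(D_i<r\mid\mathfrak F_{i-1}),$$
using stationary regular versions. The following condition is of the type introduced by Laïb and Louani [14].

**(H1)** $\phi(r)>0$ for all $r>0$, and there is a constant $C_0$ such that, almost surely,

(i) $P_i(r)\le C_0\phi(r)$ for all $r>0$;

(ii) $P_i(r)/\phi(r)$ has a limit $g_i$ as $r\to0$.

The sequence $(g_i)$ is stationary and bounded, and $\mathbb Eg_i=1$.

For example, let $X_i=TX_{i-1}+\zeta_i$ be stationary in a separable Hilbert space, with $\|T\|<1$ and i.i.d. centered Gaussian innovations. Suppose that $x$ and the range of $T$ lie in the Cameron–Martin space $\mathcal H$ of $\zeta_1$. Anderson's inequality and the Onsager–Machlup limit [2] show that $P_i(r)/\mathbb P(\|\zeta_1\|<r)$ is at most one and tends to $\exp(-|x-TX_{i-1}|_{\mathcal H}^2/2)$. Dominated convergence then gives (H1).

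**Remark 1.** Hypothesis (H1) of [1], as printed, is a special case of ours. It requires the ratio of the summed conditional and marginal small-ball probabilities to tend to one for *every* sequence of radii. Take $r_k=r$, and take the other radii so small that the deterministic bounds $\phi_i(x,r_i)$ of [1], $i\ne k$, sum to at most $\eta$. Both series converge, so their sums are equal. The conditional probability of $\{D_k<r\}$ is therefore within $\eta$ of $\phi(r)$, for every $\eta>0$. Hence $D_k$ is independent of the past, and $g_i=1$.

## 3. Hypotheses and results

Put $b_n=n\phi(a_n)$ and $\log_3n=\log\log\log n$. We use the following assumptions.

**(H2)** On a neighborhood of $t_\alpha(x)$, the function $F^x$ is continuous and strictly increasing, and $F^{x'}(y)\to F^x(y)$ as $d(x,x')\to0$.

**(H3)** $K$ is nonincreasing and right-continuous, vanishes on $[1,\infty[$, and satisfies $0<k_0\le K\le1$ on $[0,1[$.

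**(H4)** $a_n$ decreases to $0$, and $b_n$ is eventually nondecreasing.

**Theorem 1.** *Assume (H1)–(H4).*

*(i) If $b_n/\log_3n\to\infty$, then almost every design has the following property: for every error sequence, $\widehat t_\alpha(x)\to t_\alpha(x)$ $\mathbf P$-almost surely.*

*(ii) Otherwise, for almost every design there is an error sequence such that*
$$\mathbf P\big(\limsup_n\widehat t_\alpha(x)>t_\alpha(x)\big)>0.$$

**Theorem 2.** *Assume (H1)–(H4), and that $b_n/\log n$ is eventually nondecreasing. Then both assertions of Theorem 1 hold for $\widetilde t_\alpha(x)$, with the condition $b_n/(\log n\log_3n)\to\infty$.*

The proofs rest on three auxiliary results. The first handles the predictable part of the weights. Let $\eta_i(r)=\sup_{0<r'\le r}|P_i(r')/\phi(r')-g_i|$.

**Lemma 1.** *Under (H1), for almost every design,*
$$\lim_{r\to0}\limsup_n\frac1n\sum_{i\le n}\eta_i(r)=0,$$
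*and $n^{-1}\sum_{i\le n}g_if(\varepsilon_i)\to\mathbf Ef(\varepsilon_0)$ $\mathbf P$-a.s., for every error sequence and every bounded measurable $f$.*

In the next two statements, $\xi_i\in[0,1]$ is $\mathfrak F_i$-measurable and $p_i=\mathbb E[\xi_i\mid\mathfrak F_{i-1}]$. A *test function* is a function $f:\mathbb R\to[0,1]$ with two bounded continuous derivatives.

**Proposition 1.** *Let $I_j\subset\{1,\dots,n_j\}$ be disjoint deterministic sets, with $\liminf_j j^{-1}\log n_j>0$. Let $m_j$ and $A$ be numbers such that*
$$\sum_{i\in I_j}p_i\le Am_j\ \text{ a.s.},\qquad \frac{m_j}{\log n_j\,\log_3n_j}\to\infty .$$
*Let $f$ be a test function. Then, for almost every design and every error sequence,*
$$\Delta_j:=\frac1{m_j}\sum_{i\in I_j}(\xi_i-p_i)f(\varepsilon_i)\to0\qquad\mathbf P\text{-a.s.}$$

**Proposition 2.** *Let $R$ be an integer larger than an absolute constant, and let $W$ be a finite interval of integers. Suppose that $\xi_i\in\{0,1\}$ and $p_i\le\sigma_i\le R^{-2}$ on $W$, where $(\sigma_i)$ is deterministic and nonincreasing. Put $s=\sum_{i\in W}\sigma_i$, and suppose that*
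$$s\le(\log R)^2,\qquad |v|\le\tfrac12,\qquad v^2s\le\tfrac12\log R .$$
*Fix $\theta_0\in\mathbb R$. Outside an event of probability at most $R^{-1/4}$, there is a probability measure $\lambda$ on $\{\theta_0+kR^{-2}:0\le k<R\}$ such that*
$$\Big|\int\cos(2\pi i\theta)\,d\lambda(\theta)-\frac v2\Big|\le2R^{-1/10}\quad\text{for every }i\in W\text{ with }\xi_i=1 .$$

We also use Freedman's inequality [9]. If a martingale starts at $0$, has increments bounded by $B$ and has predictable variance at most $V$, then it exceeds $t$ with probability at most $\exp(-t^2/(2V+2Bt/3))$.

**Proof of Theorem 1(i).** Let $K_i=K(D_i/a_i)$, $p_i=\mathbb E[K_i\mid\mathfrak F_{i-1}]$, $\kappa_i=\mathbb EK_i$ and $S_n=\sum_{i\le n}\kappa_i$. By (H3), $K(u)=\int\mathbb 1_{\{u<t\}}\,d\mu_K(t)$ for a finite measure $\mu_K$ on $]0,1]$. Hence $(\kappa_i)$ is nonincreasing and
$$k_0\phi(a_i)\le\kappa_i\le\phi(a_i),\qquad p_i\le C_0\kappa_i,\qquad |p_i-\kappa_ig_i|\le\kappa_i\eta_i(a_i).$$
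By (H4), for large $m<n$,
$$b_m\big(\log(n/m)-1\big)\le\sum_{m<i\le n}\phi(a_i)\le b_n\log(n/m).\tag{1}$$
In particular $S_n\to\infty$. Lemma 1 and Abel summation give, for almost every design and every error sequence,
$$\frac1{S_n}\sum_{i\le n}p_if(\varepsilon_i)\to\mathbf Ef(\varepsilon_0)\qquad\mathbf P\text{-a.s.}\tag{2}$$
So far the growth condition has not been used. With (1) and $m=\lfloor\sqrt n\rfloor$, it gives $S_n/(\log n\log_3n)\to\infty$.

Fix a rational $\rho>1$, and let $n_j$ be the first $n$ with $S_n\ge\rho^j$. Then $n_j\ge\rho^j$. Apply Proposition 1 with $\xi_i=K_i$, $I_j=\,]n_{j-1},n_j]$ and $m_j=S_{n_j}-S_{n_{j-1}}\sim(1-\rho^{-1})S_{n_j}$. Together with (2), this shows that
$$\frac1{S_n}\sum_{i\le n}K_if(\varepsilon_i)\to\mathbf Ef(\varepsilon_0)$$
along $(n_j)$. The sums are nondecreasing in $n$, so letting $\rho\downarrow1$ gives convergence along all integers.

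Let $f$ run through a countable convergence-determining family of test functions that contains $1$. The weighted empirical law of the $\varepsilon_i$ then converges weakly to the standard normal law. We have $\{Y_i\le y\}=\{\Phi(\varepsilon_i)\le F^{X_i}(y)\}$, and any finite set of indices has vanishing relative weight. Thus (H2) gives $\widehat F^x(y)\to F^x(y)$ for $y$ near $t_\alpha(x)$, and the result follows. ∎

**Proof of Theorem 2(i).** Fix a rational $\rho\in\,]1,2[$ and a test function $f$. Put $n_j=\lceil\rho^j\rceil$, $r_j=a_{n_{j-1}}$ and $m_j=b_{n_{j-1}}$. Let $B_j\subset[0,r_j[$ be deterministic intervals of the form $[0,r[$ or $[0,r]$. We claim that, for $n\in\{n_{j-1},n_j\}$,
$$\sum_{i\le n}\mathbb 1_{\{D_i\in B_j\}}f(\varepsilon_i)=n\,\mathbb P(D_1\in B_j)\,\mathbf Ef(\varepsilon_0)+o(m_j).\tag{3}$$

Lemma 1 gives (3) when each indicator is replaced by its conditional expectation. For the difference, fix $U\ge1$ and cut the sum into the windows $]n_{j-u-1},n_{j-u}]$, $0\le u<U$, and the initial segment $[1,n_{j-U}]$. For fixed $u$ the windows are disjoint as $j$ varies, so by Proposition 1 they contribute $o(m_j)$.

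On the initial segment, the conditional probabilities sum to at most $(2C_0\rho^{-U}+o(1))m_j$. Since $m_j/j\to\infty$, Freedman's inequality and the Borel–Cantelli lemma give the same bound for the sum of the indicators. Letting $U\to\infty$ proves (3).

Next fix a rational $\eta>0$. Using quantiles of $D_1$, choose for each $j$ a number of such intervals that depends only on $\eta$, with the following property. Every $[0,r[$ with $r\le r_j$ lies between two of them whose probabilities differ by at most $\eta\phi(r_j)$.

The sums in (3) are monotone in $n$ and in the interval, and $m_j\le b_n$ for $n\ge n_{j-1}$. Letting $\eta\downarrow0$ and $\rho\downarrow1$, we obtain
$$\sup_{r\le a_n}\Big|\sum_{i\le n}\mathbb 1_{\{D_i<r\}}f(\varepsilon_i)-n\phi(r)\mathbf Ef(\varepsilon_0)\Big|=o(b_n).$$
Take $r=ta_n$ and integrate against $d\mu_K(t)$. Since $n\kappa_n\ge k_0b_n$, we conclude as before. Only countably many null sets of designs were removed, and none depends on the errors. ∎

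**Proof of Theorems 1(ii) and 2(ii).** Let $\beta_n=b_n$ in the recursive case and $\beta_n=b_n/\log n$ in the classical case. Choose a finite $c_0>\liminf\beta_n/\log_3n$ and put $z_\alpha=\Phi^{-1}(\alpha)$. For an integer $w\ge5$, define $\gamma$ and $\delta$ by
$$\gamma=\tfrac16(2C_0c_0w)^{-1/2},\qquad \Phi(z_\alpha-\gamma)=\alpha-3\delta .$$
As $\delta$ is of order $w^{-1/2}$, we can fix $w$ so large that $3/(k_0(w-3))<\delta$.

*Step 1: the blocks.* Put $R_l=2^{(2w)^l}$, $N_l=R_l^w$ and $W_l=\,]R_l^3,N_l]$, so that $R_{l+1}=N_l^2$. Since $\log_3N_{L+1}\sim\log L$ and $\beta_n$ is eventually nondecreasing, infinitely many $L$ satisfy $\beta_{N_L}\le c_0\log L$. Select infinitely many of them such that the *ranges* $]L/2,L]$ are disjoint. Below, $l$ always belongs to one of these ranges.

Call $i$ a *hit* at stage $l$ if it has positive weight in the estimator at time $N_l$. Almost surely, for all large $l$,
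$$W_l\text{ contains a hit, and the indices outside }W_l\text{ carry relative weight less than }\delta.\tag{4}$$

In the recursive case, the martingale strong law and (2) with $f=1$ give $\sum_{i\le n}K_i\sim S_n$. By (1), $\limsup_l S_{R_l^3}/S_{N_l}\le3/(k_0(w-3))$, which proves (4).

In the classical case, the expected numbers of hits below $R_l^3$ are summable in $l$. Moreover $\sum_{i\le N_l}P_i(a_{N_l})\sim b_{N_l}$ by Lemma 1, and $\sum_l1/b_{N_l}<\infty$. Chebyshev's inequality for the martingale part shows that a hit eventually exists.

*Step 2: the spectral measure.* For $l\in\,]L/2,L]$, let $\xi_i$ indicate the hits in $W_l$. Take $\sigma_i=C_0\phi(a_i)$ in the recursive case and $\sigma_i=C_0\phi(a_{N_l})$ in the classical case. By (1) in the first case, and directly in the second,
$$s\le C_0c_0w\log L\,\log R_l .$$
For large $l$, Proposition 2 therefore applies with $R=R_l$ and $v=\pm v_L$, where
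$$v_L=(2C_0c_0w\log L)^{-1/2}.$$

For each multiple $\vartheta\in[0,1[$ of $R_{l-1}^{-2}$, apply it twice: with $(\theta_0,v)=(\vartheta,v_L)$ and with $(\theta_0,v)=(\vartheta+R_l^{-1},-v_L)$. The total failure probability is at most $2R_l^{1/w-1/4}$, which is summable. Fix a design for which (4) and all these applications hold from some range on, and discard the earlier ranges.

We now build a random frequency $\theta$ on an auxiliary space $(\Omega',\Lambda)$. Start from $\vartheta=0$ and go through the stages $l$ in increasing order. At stage $l$, toss an independent fair sign $\tau_l$. Then replace $\vartheta$ by a sample from the measure $\lambda$ associated with $\vartheta$ and $v=\tau_lv_L$.

The limit has the form $\theta=\sum_lk_lR_l^{-2}$, where $0\le k_l<2R_l$, and $k_l<R_l$ exactly when $\tau_l=1$. The stages after $l$ add at most $4N_l^{-2}<R_l^{-2}$. Hence $\theta$ determines all the signs, and its law has no atom. Furthermore, for large $l$ and every hit $i\in W_l$,
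$$\int\tau_l\cos(2\pi i\theta)\,d\Lambda=\frac{v_L}2+O(R_l^{-1/10})\in[v_L/3,\,v_L].\tag{5}$$

Let $\mathcal W$ be an isonormal Gaussian process on $L^2(\Lambda;\mathbb R^2)$, and set
$$\varepsilon_i=\mathcal W(\cos2\pi i\theta,\ \sin2\pi i\theta),\qquad G_l=\mathcal W(\tau_l,0).$$
The sequence $(\varepsilon_i)$ is stationary with variance one, and its spectral measure has no atom. It is therefore ergodic [15]. The $G_l$ are independent standard normal variables, and $\mathbf E[\varepsilon_iG_l]$ is the integral in (5).

*Step 3: divergence.* For a range $]L/2,L]$, choose $t$ such that the events $A_l=\{G_l>t\}$ satisfy $\sum_l\mathbf P(A_l)=\delta/2$. For large $L$ we have $t\ge\sqrt{\log L}$, so $tv_L/3\ge2\gamma$. Since $v_L\to0$, (5) gives, for every hit $i\in W_l$,
$$\mathbf P(\varepsilon_i\le z_\alpha+\gamma\mid A_l)\le\Phi(z_\alpha-\gamma)+o(1)\le\alpha-2\delta .$$

Let $V_l$ be the weighted frequency of $\{\varepsilon_i\le z_\alpha+\gamma\}$ among the hits in $W_l$. Markov's inequality gives $\mathbf P(V_l\le\alpha-\delta\mid A_l)\ge\delta$. Remove from each $A_l$ its intersection with the other events of the range, which has conditional probability at most $\delta/2$. This yields
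$$\mathbf P\big(V_l\le\alpha-\delta\text{ for some }l\in\,]L/2,L]\big)\ge\sum_l\mathbf P(A_l)\,\frac\delta2=\frac{\delta^2}4 .$$
So, with probability at least $\delta^2/4$, we have $V_l\le\alpha-\delta$ infinitely often.

Choose $y>t_\alpha(x)$ in the neighborhood of (H2) with $F^x(y)<\Phi(z_\alpha+\gamma)$. For large $l$ and every hit $i\in W_l$, the inequality $Y_i\le y$ implies $\varepsilon_i\le z_\alpha+\gamma$. By (4), the estimated distribution function at $y$ and time $N_l$ is less than $V_l+\delta$. The estimated quantile is therefore at least $y$ infinitely often, with positive probability. ∎

## 4. Discussions and conclusion

– *On the recursivity of the estimate.* In this problem recursion brings a statistical gain as well as a computational one. Take independent covariates and $b_n=\log n\log_3n$. The bandwidth conditions of [1] hold for both estimators, but only the recursive one is consistent under every error sequence. If $b_n=\log_3n$, condition (H4) of [1] still holds by (1), and the recursive estimator fails too.

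– *On the order of the quantifiers.* We condition on the design and ask for consistency whatever the error spectrum may be. If the law of the errors is fixed first, independently of the design, the recursive estimator has no such threshold. For each error path, the martingale strong law gives $\sum_{i\le n}(K_i-p_i)f(\varepsilon_i)=o(S_n)$. By (2) and Fubini's theorem, $S_n\to\infty$ is then enough. The triple logarithm is the price of a single null set of designs serving all spectra.

– *On the almost complete consistency.* This mode of convergence, used in [1], cannot hold for every error sequence. Fix $y>t_\alpha(x)$ in the neighborhood of (H2), and $z>0$ with $F^x(y)<\Phi(z)$ and $\Phi(-z)<\alpha/4$. Let $\varepsilon=\sum_{k\ge1}2^{-k/2}\varepsilon^{(k)}$, where the $\varepsilon^{(k)}$ are independent standard Gaussian AR(1) sequences.

Choose $n_k>2n_{k-1}$ large, and then the $k$-th coefficient so close to $1$ that $\min_{i\le2n_k}2^{-k/2}\varepsilon^{(k)}_i>2z$ with probability at least $1/n_k$. On this event, apply Markov's inequality to the other components. For large $k$ and each $n\in\,]n_k,2n_k]$, the estimate is at least $y$ with conditional probability at least $1/2$. The error probabilities are thus not summable.

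– *On the scope of the results.* Gaussianity is essential in the proof of Proposition 1, and we claim nothing for general ergodic errors. The error sequence built in part (ii) is ergodic. We have not shown that it can be taken mixing, or that the divergence has probability one.

## Appendix

**Proof of Lemma 1.** The variables $\eta_i(r)$ are bounded and decrease to $0$ as $r\downarrow0$. Birkhoff's theorem gives the first assertion.

For the second we use the return times theorem [5]. If $(g_i)$ is bounded, stationary and ergodic, then almost every path has this property: for every probability-preserving system $T$ and every bounded $h$, the averages $n^{-1}\sum_{i\le n}g_i\,h\circ T^i$ converge almost everywhere.

It remains to identify the limit. Let $r(k)=\mathbf E\varepsilon_0\varepsilon_k$. The spectral measure of an error sequence has no atom [15], so $|r(k)|\to0$ in the Cesàro sense, by Wiener's lemma. The Hermite expansion gives $|\mathrm{Cov}(f(\varepsilon_0),f(\varepsilon_k))|\le|r(k)|\,\mathrm{Var}f(\varepsilon_0)$. Hence the $\mathbf P$-variance of $n^{-1}\sum g_if(\varepsilon_i)$ tends to $0$. Its mean tends to $\mathbf Ef(\varepsilon_0)$ by Birkhoff's theorem. ∎

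**Proof of Proposition 1.** Fix $\delta\in\,]0,1[$ and assume $A\ge1$. Let $N=2^{2^l}$ with $l$ large, and consider the windows $I_j$ with $\sqrt N<n_j\le N$. Their number $J$ is $O(\log N)$. They satisfy $m_j\ge\beta\log N$, where $\beta=\beta(l)$ can be chosen with
$$\beta\le\log\log N,\qquad\beta/\log l\to\infty .$$

For $i\in I_j$, put $w_i=(\xi_i-p_i)/m_j$ and $\omega_i=(\xi_i+p_i)/m_j$, so that $|w_i|\le\omega_i$. By Freedman's inequality, outside an event of probability at most $JN^{-3/8}$,
$$\sum_{i\in I_j}\omega_i\le3A\quad\text{for all these }j.\tag{6}$$

Let $Z$ be standard normal. Define $\Psi(h,u)=\mathbf Ef(h+\sqrt{1-u}\,Z)$ for $u\in[0,1]$, and extend it to $\mathbb R^2$ by clipping $u$ to $[0,1]$. Then $0\le\Psi\le1$. By the heat equation, $\Psi$ is $\ell$-Lipschitz for some $\ell\ge1$ that depends only on $f$.

Write $\chi_i(\theta)=\exp(2\pi\sqrt{-1}\,i\theta)$. Let $\bar\nu$ be a probability measure on $\mathbb R/\mathbb Z$ and $q\ge1$ an integer. Call the window $j$ *$(\bar\nu,q)$-bad* if there is $\psi\in L^2(\bar\nu;\mathbb C^2)$ with $\|\psi\|^2\le10q$ such that
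$$\Big|\sum_{i\in I_j}w_i\Psi(z_i)\Big|>\delta,\qquad\text{where }z_i=\mathrm{Re}\int\chi_i\psi\,d\bar\nu\in\mathbb R^2 .$$

*Step 1: windows that are not bad.* Let an error sequence have spectral measure $\nu$, and put $\bar\nu=(\nu+\nu*\nu)/2$. We show that if (6) holds and $j$ is not $(\bar\nu,q)$-bad, then
$$\mathbf P(|\Delta_j|>2\delta)\le3e^{-cq},\tag{7}$$
where $c>0$ depends only on $f$, $\delta$ and $A$.

Regard the $\varepsilon_i$ as unit vectors $e_i$ of $L^2(\mathbf P)$. On the span of $\{e_i:i\in I_j\}$, the operator $\Sigma=\sum_{i\in I_j}\omega_i\,e_i\otimes e_i$ has trace at most $3A$. Let $\Pi$ be the projection onto its $q$ leading eigenvectors, or onto the whole span if its dimension is smaller. On $\ker\Pi$, the norm of $\Sigma$ is at most $3A/q$.

In law, $\varepsilon_i=\langle e_i,\Gamma+\Gamma'\rangle$ for $i\in I_j$, where $\Gamma$ and $\Gamma'$ are independent standard Gaussian vectors in the range and in the kernel of $\Pi$. For $y\in\ker\Pi$,
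$$\sum_{i\in I_j}\omega_i|\langle e_i,y\rangle|\le\sqrt{3A\,\langle\Sigma y,y\rangle}\le3A|y|/\sqrt q .$$
So $\Delta_j$ is a Lipschitz function of $\Gamma'$, with constant $3A\|f'\|_\infty/\sqrt q$. Gaussian concentration [2] gives
$$\mathbf P\big(|\Delta_j-\mathbf E[\Delta_j\mid\Gamma]|>\delta\big)\le2e^{-cq},\qquad\mathbf P(|\Gamma|^2>4q)\le e^{-q/2}.$$

Now $\mathbf E[\Delta_j\mid\Gamma]=\sum_{i\in I_j} w_i\Psi(h_i,u_i)$, where
$$h_i=\langle e_i,\Gamma\rangle,\qquad u_i=|\Pi e_i|^2=\langle e_i\otimes e_i,\Pi\rangle_{\rm HS}.$$
The stationary sequences $(e_i)$ and $(e_i\otimes e_i)$ have spectral measures $\nu$ and $\nu*\nu$, and $\|\Pi\|_{\rm HS}^2\le q$. On $\{|\Gamma|^2\le4q\}$, the spectral theorem therefore gives
$$h_i=\int\chi_i\psi_1\,d\nu,\qquad u_i=\int\chi_i\psi_2\,d(\nu*\nu),$$
where $\psi_1$ and $\psi_2$ have squared norms at most $4q$ and $q$. Both measures are at most $2\bar\nu$. Hence $(h_i,u_i)$ has the form $z_i$ with $\|\psi\|^2\le10q$. Since the window is not bad, $|\mathbf E[\Delta_j\mid\Gamma]|\le\delta$ on this event, and (7) follows.

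*Step 2: bad windows are few, for all $\bar\nu$ at once.* Put
$$\eta=\frac{\delta}{84A\ell},\qquad c_1=\frac{\delta^2}{10A},\qquad C_1=\frac{88}{c_1\eta^2}.$$
Let $q=O(\log\log N)$, $H=\lceil C_1q/\beta\rceil$ and $k=\lceil10q/\eta^2\rceil$. We show that, outside an event of probability at most $1/N$, (6) implies that no $\bar\nu$ has $H$ windows that are $(\bar\nu,q)$-bad.

A *configuration* consists of:

- a set $\mathcal J$ of $H$ windows, with a sign $s_j$ for each;
- frequencies $\theta_1,\dots,\theta_k\in N^{-2}\mathbb Z/\mathbb Z$, common to all these windows;
- coefficients $y_{jt}\in\mathbb C^2$, for $j\in\mathcal J$ and $t\le k$, of norm at most $q/\eta$ and with real coordinates in $\eta\mathbb Z$.

It defines $\tilde z_i=k^{-1}\sum_t\mathrm{Re}(\chi_i(\theta_t)y_{jt})$ for $i\in I_j$, and the martingale sum
$$T=\sum_{j\in\mathcal J}s_j\sum_{i\in I_j}w_i\Psi(\tilde z_i).$$
The increments of $T$ are at most $1/(\beta\log N)$, and its predictable variance is at most $AH/(\beta\log N)$. Hence
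$$\mathbb P(T>\delta H/2)\le\exp(-c_1H\beta\log N).$$

Each coefficient takes at most $\log N$ values, and $H\beta\ge C_1q$. So the logarithm of the number of configurations is at most
$$H\log(2J)+2k\log N+Hk\log\log N\le\tfrac12c_1H\beta\log N .$$
Outside an event of probability at most $1/N$, every configuration therefore satisfies $T\le\delta H/2$.

Suppose nevertheless that some $\bar\nu$ has a set $\mathcal J$ of $H$ bad windows, with witnesses $\psi_j$. Choose the signs so that $\sum_js_j\sum_iw_i\Psi(z_i)>\delta H$. We make three modifications.

- Set $\psi_j$ to zero where $|\psi_j|>q/\eta$. This moves each $z_i$ by at most $10\eta$.
- Round the four real coordinates of $\psi_j$ toward zero, to multiples of $\eta$. This moves $z_i$ by at most $2\eta$ and does not increase $\|\psi_j\|$.
- Round the argument of $\chi_i$ to the frequency grid. Since $i\le N$, this moves $z_i$ by at most $\eta$.

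Now sample $k$ independent points from $\bar\nu$. Use their rounded values as the frequencies, and the values of the modified $\psi_j$ at these points as the coefficients. The expectation of $|\tilde z_i-z_i|$ is at most $13\eta+\sqrt{10q/k}\le14\eta$. By (6), some sample satisfies
$$\sum_{j\in\mathcal J}\sum_{i\in I_j}\omega_i|\tilde z_i-z_i|\le42A\eta H=\frac{\delta H}{2\ell}.$$
Its configuration has $T>\delta H/2$, a contradiction.

*Step 3: conclusion.* Apply Step 2 with $q_1=\lfloor\beta/C_1\rfloor$ and with $q_2=\lceil3c^{-1}\log\log N\rceil$. The exceptional probabilities are summable in $l$. So, for almost every design and all large $l$, the following holds for every $\bar\nu$: no window is $(\bar\nu,q_1)$-bad, and at most $C_1q_2$ windows are $(\bar\nu,q_2)$-bad.

Use (7) with $q_1$ for the latter windows, and with $q_2$ for all the others. For every error sequence,
$$\mathbf P\big(\max_j|\Delta_j|>2\delta\big)\le3C_1q_2e^{-cq_1}+3Je^{-cq_2}=O\big(l\,e^{-c\beta/C_1}+2^{-l}\big).$$
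This is summable in $l$, because $\beta/\log l\to\infty$. The Borel–Cantelli lemma, applied for each rational $\delta$, completes the proof. ∎

**Proof of Proposition 2.** Let $\langle\cdot\rangle$ denote the average over the $R$ frequencies, and put $c_i=\cos2\pi i\theta$. Consider the Riesz product
$$M_n(\theta)=\prod_{i\in W,\ i\le n}\big(1+vc_i(\xi_i-p_i)\big).$$
It is a positive martingale of mean one, and we write $M$ for its final value. Since $\mathbb E[M_n^2\mid\mathfrak F_{n-1}]\le(1+v^2\sigma_n)M_{n-1}^2$,
$$\mathbb EM^2\le R^{1/2},\qquad\mathbb E[\xi_nM^2]\le4\sigma_nR^{1/2}.\tag{8}$$

For any real function $z$ of $\theta$,
$$\sum_{m\in W}\sigma_m\langle zc_m\rangle^2\le\frac{s+1}R\langle z^2\rangle,\tag{9}$$
and the same holds with $c_{2m}$ in place of $c_m$. Indeed, $|\langle z\chi_m\rangle|^2$ and $|\langle z\chi_{2m}\rangle|^2$ are $R^2$-periodic in $m$, with mean $\langle z^2\rangle/R$ by Parseval's identity. Cut $W$ into consecutive periods. Bound $\sigma_m$ by $R^{-2}$ on the first period, and on each later one by its average over the preceding period. This gives (9).

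Let $u(\theta)$ be deterministic with $|u|\le1$. The martingale $\langle uM_m\rangle$ has increments $v(\xi_m-p_m)\langle uc_mM_{m-1}\rangle$, and
$$\langle uc_mM_{m-1}\rangle=\mathbb E\big[\langle uc_mM\rangle\mid\mathfrak F_{m-1}\big].$$
Orthogonality, Jensen's inequality and (9) show that, for every $\mathfrak F_n$-measurable $\zeta\in[0,1]$,
$$\mathbb E\big[\zeta\langle u(M-M_n)\rangle^2\big]\le\sum_{m\in W,\,m>n}\sigma_m\mathbb E\big[\zeta\langle uc_mM\rangle^2\big]\le\frac{s+1}R\,\mathbb E\big[\zeta\langle M^2\rangle\big].$$
We use this twice, together with (8). Taking $u=\zeta=1$ and $n$ before $W$, and then $u=c_n$ and $\zeta=\xi_n$, gives
$$\mathbb E(\langle M\rangle-1)^2\le(s+1)R^{-1/2},\qquad \mathbb E\big[\xi_n\langle c_n(M-M_n)\rangle^2\big]\le4(s+1)\sigma_nR^{-1/2}.\tag{10}$$

On $\{\xi_n=1\}$, the identity $2c_n^2=1+c_{2n}$ yields
$$\langle c_nM_n\rangle=\langle c_nM_{n-1}\rangle+\frac v2(1-p_n)\big(\langle M_{n-1}\rangle+\langle c_{2n}M_{n-1}\rangle\big).$$
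The three averages on the right are $\mathfrak F_{n-1}$-measurable. They are the conditional expectations of the same averages with $M$ in place of $M_{n-1}$. By Jensen's inequality and (8)–(10),
$$\mathbb E\sum_{n\in W}\xi_n\Big(\langle c_nM_{n-1}\rangle^2+\langle c_{2n}M_{n-1}\rangle^2+(\langle M_{n-1}\rangle-1)^2\Big)\le3(s+1)^2R^{-1/2}.$$

Combining this with (10) and $p_n\le R^{-2}$, we get, for an absolute constant $C$,
$$\mathbb E\Big[(\langle M\rangle-1)^2+\sum_{n\in W}\xi_n\Big(\langle c_nM\rangle-\frac v2\Big)^2\Big]\le C(s+1)^2R^{-1/2}.$$
Since $s\le(\log R)^2$, Markov's inequality shows that the bracket exceeds $R^{-1/5}$ with probability at most $R^{-1/4}$, for large $R$. Outside this event, the probability measure $\lambda$ proportional to $M$ has the required property. ∎
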